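# The Time Complexity of Best-Arm Identification under Sublinear Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-arm identification when pulls share a divisible resource, and a pull holding a fraction $1/m$ of it takes time $\lambda(m)$ for a concave function $\lambda$. Thananjeyan et al. introduced this model and proved a lower bound when $\lambda$ is within constant factors of linear. We determine the optimal time for every concave $\lambda$ and every Gaussian instance, among all asynchronous algorithms. At constant confidence it equals, up to universal constants, the value $D$ of an explicit dynamic program. At error probability $\delta$ it is $D+\lambda(H\log(1/\delta))$, where $H$ is the sum of the inverse squared gaps, up to a factor that is $O(\log^*(1/\delta))$ in general and constant for each power law. For $\lambda(m)=m^q$, the answer is governed by the Tsallis entropy of the gaps, and $q=1$ recovers the recently proved gap-entropy theorem. The same program gives the shortest deadline at which the best arm can be found. Algorithms that know nothing about the instance attain these bounds up to an additive term governed by the smallest gap.

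## 1 Introduction

In best-arm identification (BAI), an agent samples $n$ unknown distributions in order to find the one with the largest mean. When each sample is a simulation on a shared cluster, the relevant cost is elapsed time. A simulation can be run quickly on many cores, or more economically on a few.

Thananjeyan et al. [15] modeled this choice with a concave scaling function $\lambda$. They proposed a dynamic program $T^\star$ as the complexity of the problem, and gave an algorithm whose time exceeds $T^\star$ by at most a factor $2^{O(\sqrt{\log n})}$ times a logarithmic confidence term. Their lower bound assumes $\lambda(m)\ge\alpha m$ for $m\ge1$, and its constant is proportional to $\alpha/\lambda(1)$. It therefore excludes their running example, $\lambda(m)=m^q$ with $q<1$. They left lower bounds for a fixed deadline open.

**Our contributions** are as follows. First, we define a new dynamic program $D$ and prove that it lower bounds the time of every algorithm, on every instance, for every concave $\lambda$. Second, we give an algorithm that matches this bound up to a universal constant at constant confidence. For power laws, the bounds match at all confidence levels. Third, we show that $D$ also characterizes the fixed deadline problem at constant error probability. Fourth, in both settings we remove the need to know the instance, at an additive cost that is negligible unless a polylogarithmic number of the closest arms could account for all of $H$.

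### Related work

For linear $\lambda$, time is sample complexity. Chen and Li [4] conjectured that its instance-wise value is $\Theta(H(\log(1/\delta)+\mathrm{Ent}))$, where $\mathrm{Ent}$ is the Shannon entropy of the gap scales. After progress by Chen, Li and Qiao [5], this was proved by Aronow, Kallus and Lopatto [2] and by Yao, Zhao and Zhou [18]. We use the same notion of instance-wise optimality.

Work on batched BAI counts samples and rounds separately. Agarwal et al. [1] found the role of $\log^* n$ rounds when the smallest gap is known. Further upper and lower bounds appear in [10, 11, 16, 17]. These results do not cover pulls of different durations that overlap in time.

We borrow several ideas. Tower-type amplification appears in [1], estimating an allocation before verifying it in [10], and running copies at different confidence levels in [3]. We schedule pulls by Graham's rule [8]. Our lower bound uses a symmetry argument in the spirit of Simchowitz, Jamieson and Recht [13], and dual ascent as in facility location [9].

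## 2 Description of the Environment

There are $n\ge2$ arms with rewards $\mathcal N(\mu_i,1)$, where $1\ge\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$. The algorithm sees the arms under an unknown labeling. Let $\Delta_i=\mu_1-\mu_i$. For $i\ge2$ let $z_i=\Delta_i^{-2}$, and let $H=\sum_{i\ge2}z_i$.

As in [15], the known function $\lambda:[0,\infty)\to[0,\infty)$ is increasing, concave and onto, with $\lambda(0)=0$. A pull with *share* $1/m\le1$ has *duration* $\lambda(m)$ and reveals its reward when it ends. Pulls may start at any time, provided that the shares of the running pulls sum to at most one. In particular, a *batch* of $m$ pulls can be run in time $\lambda(m)$.

We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if this holds in both directions. Universal constants do not depend on $\lambda$. A "power of four" is one of $1,4,16,\dots$

## 3 Fixed Confidence Setting

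Let $\delta\le0.1$. An algorithm is *$\delta$-correct* if, on every instance and labeling, it stops and returns the best arm with probability at least $1-\delta$. Let $\mathrm{OPT}(\mu,\delta)$ be the infimum, over $\delta$-correct algorithms, of the expected time on a uniformly random labeling of $\mu$.

The program $T^\star$ treats arm $i$ as eliminated after exactly $z_i$ pulls. This misses two effects.

The first is that bad arms can be lucky. After $t$ pulls each, the number of arms that still resemble the best arm is described by
$$k(t)=1+\sum_{i\ge2}e^{-t/z_i}.$$

The second is that the best arm can be unlucky. With probability $e^{-\Theta(u)}$, it resembles arm $i$ for its first $uz_i$ pulls. Arms that look bad must therefore be sampled further. These extra pulls can be slow and economical, because the best arm rarely has to wait for them. Letting their durations grow geometrically from $\tau$ to $T$ leads to the quantity
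$$\Gamma_T(\tau)=\int_\tau^T\frac{dy}{\lambda^{-1}(y)},\qquad \Gamma_T(\tau)=0\ \text{ for }\tau\ge T.$$
We write $\Gamma=\Gamma_{\lambda(H)}$.

Let $S=\lceil\log_4H\rceil$. For $0\le s\le S$, *group* $s$ consists of the arms $i\ge2$ with $4^{s-1}<z_i\le4^s$. Let $n_s$ be its size and $h_s$ the sum of its $z_i$. Put $\bar k_0=n$ and $\bar k_s=k(4^{s-1})$ for $s\ge1$. A stage that handles the scales $a,\dots,b$ together has size and duration
$$m(a,b)=4^b\,\bar k_a,\qquad \tau(a,b)=\lambda(m(a,b)).$$
Set $\mathcal D_{-1}=0$ and define
$$\mathcal D_b=\min_{0\le a\le b}\Big\{\mathcal D_{a-1}+\tau(a,b)+(h_a+\dots+h_b)\,\Gamma\big(\tau(a,b)\big)\Big\},\qquad D=\mathcal D_S.\tag{1}$$
Thus each stage pays for its batch and for rechecking the arms that it sets aside.

### 3.1 An Algorithm for the Fixed Confidence Setting

A *schedule* $P$ consists of a horizon $T$, levels $t_1<\dots<t_J$ that are powers of four, and durations $\tau_j\ge\lambda(1)$ with $\sum_j\tau_j\le T$. We put $t_0=0$. The basic routine compares one arm with a threshold $\theta\in[0,1]$ and estimates its inverse squared gap.

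> **Algorithm 1: Trial$(\theta,P)$.** For $j=1,\dots,J$, using fresh pulls in each stage:
>
> 1. Set $N=256t_j$ and request $N$ pulls of duration $\tau_j$.
> 2. *(Check.)* Let $\hat g$ be $\theta$ minus the mean of the $N$ rewards of this stage. If $\hat g\le t_j^{-1/2}$, the stage is passed.
> 3. Otherwise let $\tau=\tau_je^{N\hat g^2/32}$. If $\tau>T$, stop and output $\hat z=\hat g^{-2}$. If not, request $N$ more pulls of duration $\tau$, double $N$, and return to step 2.
>
> If all stages are passed, output $\hat z=t_J$. If a request would bring the sum of the requests' durations above $C_0T$, time out and output $\hat z=0$.

Here $C_0$ is a large universal constant. Many trials run concurrently, as described in Lemma 3.

The next routine amplifies the confidence. Let $b_0=1$ and $b_{\nu+1}=2^{b_\nu}$. For $L\ge1$, let $\nu^*$ be the first index with $b_{\nu^*}\ge L$. Put $\theta'=\theta-1/(2\sqrt{t_J})$.

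> **Algorithm 2: Filter$(\theta,P,L)$.** All arms start undecided. In pass $\nu=0,\dots,\nu^*$:
>
> 1. Run $2b_\nu+1$ trials on each undecided arm $i$, with all shares multiplied by $b_\nu$. Let $\hat z_i$ be the median output.
> 2. If $\hat z_i\ge t_J/16$, put arm $i$ on the output list.
> 3. If $\nu=\nu^*$, discard the remaining arms. Otherwise pull each of them $N_i=\lceil256(1+\hat z_i)L\rceil$ times in one batch. Discard those whose mean in this batch is below $\theta'-2\sqrt{L/N_i}$.

When the means are known up to labeling, we take $\theta=\mu_1$ and read $P$ from (1). Otherwise we learn $(\theta,P)$ from a pilot run on a random subset of the arms.

### 3.2 Upper Bound

Define
$$\gamma(x)=\sup_{m>0}\frac{\lambda(xm)}{\lambda(m)},\qquad \rho(L)=\sum_{\nu=0}^{\nu^*}\gamma(1/b_\nu).$$
We always have $1\le\rho(L)\le1+\nu^*$, and $\nu^*$ is the iterated logarithm of $L$. For $\lambda(m)=m^q$, we have $\rho(L)\le\sum_{\nu\ge0}b_\nu^{-q}<\infty$.

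**Theorem 1.** *Let $L=\log(1/\delta)$.*

*(a) For every instance, $\mathrm{OPT}(\mu,\delta)\lesssim\rho(L)\big(D+\lambda(HL)\big)$.*

*(b) There is a $\delta$-correct algorithm, given only $n$, $\lambda$ and $\delta$, whose expected time on every instance is*
$$\lesssim\rho(L)\big(D+\lambda(HL)+\lambda(z_2\Lambda^5L)\big),\qquad \Lambda=\log\big(n\log(4z_2)\big).$$

The last term is absorbed whenever $H\ge z_2\Lambda^5$. Some extra term is unavoidable for a single algorithm, even with two arms and linear scaling [7, 4].

**Proof sketch.** The running time of a set of trials is bounded by the total resource they use plus their longest chain of requests. The expected resource use matches the two terms in (1). Slow requests are rare enough that a good arm seldom times out. The pilot uses so few arms that it can afford union bounds and can try all relevant batch durations at once. Appendix B gives the proof.

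### 3.3 Lower Bound

**Theorem 2.** *For every $\lambda$, every instance and every $\delta\le0.1$,*
$$\mathrm{OPT}(\mu,\delta)\gtrsim D+\lambda\big(H\log(1/\delta)\big).$$
*In particular, $\mathrm{OPT}(\mu,0.1)\asymp D$.*

**Example 1 (power laws).** Let $\lambda(m)=m^q$ with $0<q_0\le q\le1$, and let $p_s=h_s/H$. With constants depending only on $q_0$,
$$\mathrm{OPT}(\mu,\delta)\asymp H^q\Big(\log^q(1/\delta)+\mathrm{Ent}_q\Big),\qquad \mathrm{Ent}_q=\frac{\sum_sp_s^q-1}{1-q}.$$
This is the Tsallis entropy [14], read as Shannon entropy at $q=1$.

**Example 2 (fixed overhead).** Suppose that all $z_i$ equal $z$, and that $\lambda(m)=1+m/(nz)$ for $m\ge1$. The program of [15] gives $T^\star\le\lambda(nz)=2$, whereas $D\asymp1+\log^*n$. This is the phenomenon found in [1]. Both examples are verified in Appendix E.

**Proof sketch.** Duality divides $D$ among the scales. We charge each pull of the best arm for the resource used by all the arms that resemble it. At each scale there are then two possibilities. If the best arm receives long pulls well in advance, a covering argument charges the scale to those pulls. If it does not, rechecking that scale's group is either expensive or slow. Slow rechecking also delays some of the top few arms, and their total waiting time is limited. Appendix C gives the proof.

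**Comparison to prior work.** Theorem 2 needs no growth condition on $\lambda$. Sample complexity bounds alone cannot imply it: in Example 2, $O(H)$ samples suffice and fit in a batch of constant duration. The case $q=1$ of Example 1 is the theorem of [2, 18]. In that case, their instance-independent algorithms have a smaller additive term than Theorem 1(b).

## 4 Fixed Deadline Setting

Now the algorithm must answer by a given time $T$.

**Theorem 3.** *There are universal constants $c,C>0$ with the following properties.*

*(a) If $T<cD$, no algorithm succeeds with probability $3/4$ on a uniformly random labeling of $\mu$, even if it knows $\mu$.*

*(b) If $T\ge CD$, an algorithm that knows $\mu$ succeeds with probability at least $3/4$ on every labeling.*

*(c) One algorithm, given only $n$, $\lambda$ and $T$, succeeds with probability at least $3/4$ whenever $T\ge C\big(D+\lambda(z_2\log^5n)\big)$.*

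## 5 Summary

For every concave scaling function, program (1) gives the time needed to find the best arm with constant probability, in both the fixed confidence and fixed deadline settings. Three questions remain. We have not determined whether the factor $\rho$ is needed for general $\lambda$ and very small $\delta$. We have not optimized the additive cost of an unknown instance. Finally, our algorithms are asynchronous, and we leave open whether synchronous batches can always attain $D$.

## A Properties of the Scaling Function

The *work* of a pull is its share times its duration. A pull of duration $\tau$ has work $w(\tau)=\tau/\lambda^{-1}(\tau)$. By concavity, $\lambda(m)/m$ is nonincreasing. Hence $w$ is nonincreasing and $\lambda(cm)\le c\lambda(m)$ for $c\ge1$. The pulls completed by time $T$ have total work at most $T$, so there are at most $T/w(T)=\lambda^{-1}(T)$ of them.

Comparing $m$ with $\lambda^{-1}(\tau)$ gives
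$$\lambda(m)\le\tau+m\,w(\tau).\tag{A1}$$
Since $\lambda^{-1}$ is increasing, for all $\tau,\tau'>0$,
$$\Gamma_T(\tau)-\Gamma_T(\tau')\le\tau'/\lambda^{-1}(\tau).\tag{A2}$$
If $x_{j+1}\ge4x_j>0$ for all $j$, then
$$\sum_jx_j\Gamma_T(\lambda(x_j))=\int_0^T\frac{\sum_{j:\,x_j\le\lambda^{-1}(y)}x_j}{\lambda^{-1}(y)}\,dy\le\tfrac43T.\tag{A3}$$
The groups $s\ge a$ contain at most $e\bar k_a$ arms in total, so
$$h_a+\dots+h_b\le e\,m(a,b).\tag{A4}$$
Finally, $k(t)\le1+H/t$ and $\lambda(H)\le D\le\lambda(4nH)$. The lower bound on $D$ comes from the last stage, and the upper bound from using a single stage.

## B Proof of the Upper Bound in the Fixed Confidence Setting

For a schedule $P$ and a function $f\ge0$, define
$$\mathrm{load}_P(f)=\sum_{j=1}^J\Big[t_jf(t_{j-1})\,w(\tau_j)+\Gamma_T(\tau_j)\int_{t_{j-1}}^{t_j}f\Big].$$
This is linear in $f$. Let $k^\theta(t)=\sum_{i=1}^n\exp(-t(\theta-\mu_i)_+^2)$, so that $k^{\mu_1}=k$.

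### B.1 Schedules and trials

An optimal partition in (1) defines the *optimal schedule*: the stage $[a,b]$ has level $4^b$ and duration $\tau(a,b)$. Thus $\tau_j=\lambda(m_j)$, where $m_j=t_jk(t_{j-1})$.

**Lemma 1.** *With any horizon $T\ge D$, the optimal schedule has $\mathrm{load}_P(k)\lesssim T$.*

*Proof.* The first terms of the load sum to $\sum_j\tau_j\le D$. Also $\Gamma_T\le\Gamma+T/H$ and $\int_0^{4^S}k\le5H$. With $I_j=(t_{j-1},t_j]$, it remains to show that $\sum_j\Gamma(\tau_j)\int_{I_j}k\lesssim D$.

Write $k=1+\sum_lf_l$, where $f_l(t)=\sum_{z_i\in I_l}e^{-t/z_i}$. The constant $1$ contributes $O(\lambda(H))$ by (A3). Let $H_l=\int_0^\infty f_l=\sum_{z_i\in I_l}z_i$. Then
$$\sum_j\Gamma(\tau_j)\int_{I_j}f_l\le H_l\Gamma(\tau_l)+\int_0^{\tau_l}\frac{1}{\lambda^{-1}(y)}\sum_{j:\,m_j\le\lambda^{-1}(y)}\Big(\int_{I_j}f_l\Big)\,dy.$$

Fix $x=\lambda^{-1}(y)<m_l$. If $j$ is the largest index below $l$ with $m_j\le x$, the indices below $l$ contribute at most $t_jf_l(0)\le em_j\le ex$ to the inner sum. If $j$ is the smallest index above $l$ with $m_j\le x$, the indices above $l$ contribute at most
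$$\int_{t_{j-1}}^\infty f_l\le t_lf_l(t_{j-1})\le m_j\le x.$$
So $f_l$ contributes at most $H_l\Gamma(\tau_l)+(e+1)\tau_l$. Summing over $l$ gives $O(D)$. ∎

**Lemma 2.** *Run a trial on arm $i$. Let $g=(\theta-\mu_i)_+$ and $z=g^{-2}\in[1,\infty]$. Then:*

*(a) its expected work is $\lesssim\mathrm{load}_P(t\mapsto e^{-t/z})$;*

*(b) $\mathbb P(\hat z\ge\min(z/4,t_J))\ge0.99$;*

*(c) $\hat z\le t_J$, and $\mathbb P(\hat z\ge x)\lesssim e^{-x/z}$ for $x>0$.*

*Proof.* Generate the rewards of every stage in advance, and ignore the time-out until the end of the proof. In stage $j$, checks occur at $N=256\cdot2^vt_j$ for $v\ge0$. Call a check *high* if $\hat g>\max(2g,t_j^{-1/2})$, and *low* if $\hat g\le g/2$. Call any other failed check *typical*. Failed checks that are not high occur only in stages with $t_j>z/4$, which we call *late*.

In a late stage, check $v$ is low with probability at most $e^{-N/(8z)}\le e^{-8\cdot2^v}$. Summing the first bound over $v$, some check is low with probability at most $e^{-t_j/z}$. Passing a stage with $t_j\ge4z$ requires a low check. Hence
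$$\mathbb P(\text{stage } j\text{ is entered})\le e^4e^{-t_{j-1}/z}.\tag{2}$$
For $x>4z$, an output $\hat z\ge x$ requires a low check in a stage with $t_j\ge x$. Summing over these stages proves the tail bound in (c). The bound $\hat z\le t_J$ is immediate.

Let $Z=\sqrt N(\hat g-\theta+\mu_i)$, which is standard normal. At a high check, $Z\ge\sqrt N\hat g/2$. Therefore $Z^2>64\cdot2^v$ and $\tau\le\tau_je^{Z^2/8}$. Let $Y$ be the sum of the values $\tau$ computed at all high checks. Since $\mathbb Ee^{Z^2/4}=\sqrt2$,
$$\mathbb EY\le\sum_j\tau_j\sum_{v\ge0}\sqrt2\,e^{-8\cdot2^v}\le T/1000.\tag{3}$$

For (a), condition on entering stage $j$. The first request, and the requests following high or low checks, have expected work $O(t_jw(\tau_j))$ by the tail bounds above. At a typical check,
$$\tau_je^{N/(128z)}\le\tau\le\tau_je^{N/(8z)}.\tag{4}$$
Let $\varphi(x)=w(\tau_je^{x/(128z)})\mathbf 1\{\tau_je^{x/(128z)}\le T\}$, which is nonincreasing. Requests following typical checks have total work at most
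$$\sum_NN\varphi(N)\le2\int_0^\infty\varphi=256z\,\Gamma_T(\tau_j).$$
In a late stage, $t_j-t_{j-1}>3z/16$, so $ze^{-t_{j-1}/z}\lesssim\int_{t_{j-1}}^{t_j}e^{-t/z}dt$. Together with (2), this proves (a).

For (b), stopping in step 3 at a check that is not high gives $\hat z\ge z/4$. Stopping at a high check has probability at most $0.001$, by (3). It remains to bound the probability of a time-out.

In a late stage, requests following low checks have expected total duration $O(T)$. Those following typical checks have total duration at most $6T$. Indeed, among the values of $N$ for which the lower bound in (4) is at most $T$, all but the largest four also have upper bound at most $T$, and these upper bounds grow geometrically. By (2), the expected number of late stages entered is $O(1)$. With (3), the expected sum of all requests' durations is $O(T)$. Markov's inequality completes the proof for large $C_0$. ∎

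### B.2 Running and amplifying the trials

**Lemma 3.** *Let $b\ge1$. Trials whose requested pulls have total work $W$ can be run together, with shares multiplied by $b$, in time at most $\gamma(1/b)(2bW+C_0T)$.*

*Proof.* Replace each share $1/m$ by $\min(1/2,b/m)$. The trials continue to base their decisions on the original durations. Start a waiting pull whenever less than half of the resource is in use.

The work of each pull grows by a factor of at most $b\gamma(1/b)$. So the time during which at least half of the resource is in use is at most $2b\gamma(1/b)W$.

At all other times, no pull is waiting and no running pull has had its share capped at $1/2$. Consider the trial that finishes last. At such times, the last-finishing pull of its current request is running. Its duration has been multiplied by at most $\gamma(1/b)$. These times therefore total at most $\gamma(1/b)C_0T$. ∎

**Lemma 4.** *On every instance, Filter$(\theta,P,L)$ lists each arm of mean at least $\theta'$ with probability at least $1-2e^{-L}$. The expected size of the list is $\lesssim k^\theta(t_J/16)$. The expected time is*
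$$\lesssim\rho(L)\Big(T+\mathrm{load}_P(k^\theta)+\lambda\Big(L\int_0^{t_J}k^\theta\Big)\Big).$$

*Proof.* Fix an arm and use the notation of Lemma 2. In pass $\nu$, its median is below $\min(z/4,t_J)$ with probability at most
$$2^{2b_\nu+1}(0.01)^{b_\nu+1}=0.02\cdot25^{-b_\nu}.$$

If its mean is at least $\theta'$, then $z/4\ge t_J$. So the last pass discards it with probability at most $e^{-L}$. There are fewer than $L$ earlier passes, and each discards it with probability at most $e^{-2L}$. This proves the first claim.

Now take any arm and any $\nu<\nu^*$. Suppose that its median is at least $\min(z/4,t_J)$ and that it is not listed. Then $z<t_J/4$, so $\theta'-\mu_i\ge3g/4$. Also $N_i\ge64Lz$, so $2\sqrt{L/N_i}\le g/4$. The arm then escapes being discarded with probability at most $e^{-8L}$. Since $b_\nu<L$, it remains undecided with probability at most $4^{-b_\nu}=b_{\nu+1}^{-2}$.

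Thus every arm enters pass $\nu$ with probability at most $b_\nu^{-2}$. By Markov's inequality, the median reaches any value $x$ with at most twice the probability that a single trial does. Lemma 2(c) now gives the list size. It also gives
$$\mathbb E(1+\hat z_i)\lesssim\min(z,t_J)\lesssim\int_0^{t_J}e^{-t/z}dt.$$

The trials of pass $\nu$ request expected work $\lesssim\mathrm{load}_P(k^\theta)/b_\nu$. Its batch has expected size $\lesssim b_\nu^{-2}L\int_0^{t_J}k^\theta$. Lemma 3 and Jensen's inequality give the time bound. ∎

**Lemma 5.** *Suppose that, for all $L$ above a universal constant, a procedure $A_L$ returns a wrong arm with probability $O(e^{-L})$ on every instance. It may also return nothing. Then there is a $\delta$-correct algorithm, built only from the $A_L$, with the following property. On any input where each $A_L$ returns within time*
$$f(L)=C\rho(L)\big(D+\lambda(H'L)\big)$$
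*with probability at least $3/4$, for some fixed $H'$, its expected time is $\lesssim f(\log(1/\delta))$.*

*Proof.* For $i\ge1$, start an independent copy of $A_{L_i}$ at time $i\lambda(1)$, where $L_i=\log(1/\delta)+i+C'$. Multiply its shares by $2^{-i-1}$ and slow its clock by the factor $2^{i+1}$, which concavity permits. On the remaining half of the resource, run successive elimination with error $\delta/2$, which is $\delta/2$-correct [6]. Return the first answer. For large $C'$, this algorithm is $\delta$-correct.

We have $f(L_i)\lesssim i^2f(\log(1/\delta))$. The first $i-1$ copies all miss their time bounds with probability at most $4^{1-i}$. The result follows because $\sum_i4^{-i}2^ii^2<\infty$. ∎

### B.3 Proof of Theorem 1(a)

Take $\theta=\mu_1$ and the optimal schedule with horizon $D$. Then $H\le t_J\le4H$.

The procedure $A_L$ runs the filter and gives up if the list is longer than a large constant. Otherwise it pulls each listed arm $O(t_JL)$ times in one batch. This gives confidence intervals of width less than $1/(2\sqrt{t_J})$, each failing with probability at most $e^{-L}$. It returns an arm if that arm's interval lies above $\theta'$ and all the other intervals lie below $\theta'$.

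On any instance, a wrong answer requires either a failed interval or the omission from the list of a best arm whose mean exceeds $\theta'$. This has probability $O(e^{-L})$.

On $\mu$, every mean is at distance at least $1/(2\sqrt{t_J})$ from $\theta'$, and only $\mu_1$ is above it. Moreover, $k(t_J/16)\le17$ and $\int_0^{t_J}k\le5H$. By Lemmas 1 and 4 and Markov's inequality, $A_L$ returns in time $O(\rho(L)(D+\lambda(HL)))$ with probability at least $3/4$. Apply Lemma 5. ∎

### B.4 Learning a schedule

Fix $T$, $L\ge1$ and an integer $\ell\ge10+\log_2n$. Let $M=\lambda^{-1}(T)$ and $R=\ell^3$. Assume that $M\ge\ell^4L$, and let $t_*$ be the largest power of four not exceeding $M/(\ell^4L)$. Call $T$ *ample* if
$$T\ge D,\qquad M\ge HL,\qquad t_*\ge16\ell z_2.$$

**Lemma 6.** *There is a pilot procedure, using no knowledge of the instance, that runs in time $O(T)$. It returns either nothing or a pair $(\theta,P)$, where $P$ has horizon $2T$ and last level $4t_*$. With probability at least $1-e^{-\ell}$, both of the following hold.*

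*(a) For any returned pair, $f=k^\theta$ satisfies, with a universal constant $C_1$,*
$$\mathrm{load}_P(f)\le C_1T,\qquad f(t_*/4)\le C_1R,\qquad L\int_0^{4t_*}f\le C_1M.\tag{5}$$

*(b) If $T$ is ample, a pair with $\theta\le\mu_1$ is returned.*

*Proof.* **Sampling.** Select each arm independently with probability $\ell^{-2}$. Let $X_r$ be the number selected among the best $r$ arms. By Chernoff bounds, except with probability $2ne^{-3\ell}$,
$$\frac r{2\ell^2}-3\ell\le X_r\le\frac{2r}{\ell^2}+3\ell\qquad\text{for all }r.\tag{6}$$
By summation by parts, the same bounds relate the selected sum and the full sum of any nonincreasing sequence in $[0,1]$.

**The race.** The selected arms start active. Run lanes $d=0,\dots,\lceil\log_2\ell\rceil$, each on a fraction $1/\ell$ of the resource, for time $14C_2T$, where $C_2$ is a large constant. Every $C_2T2^{-d}$ time units, lane $d$ divides $C_2\lambda^{-1}(T2^{-d})/\ell$ pulls equally among the active arms, rounding down. By concavity, these pulls finish within the period.

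A batch with $N$ pulls of an arm gives an interval of radius $4\sqrt{\ell/N}$ around its empirical mean. There are at most $56\ell$ batches. So all intervals are valid except with probability $112n\ell e^{-8\ell}$. From now on assume this event and (6). Together they have probability at least $1-e^{-\ell}$.

Each arm keeps the intersection of its intervals with $[0,1]$. Let $U_i$ be its upper end, and let $\theta_0$ be the largest current lower end over all selected arms. Deactivate arm $i$ when $\theta_0-U_i$ exceeds the width of its interval. Call the arm *settled* if $U_i-\mu_i\le\Delta_i/2$. Since $\theta_0\le\mu_1$, deactivated arms are settled.

**The output.** After the race, define
$$\hat k^\theta(t)=6R+2\ell^2\sum_{i\text{ selected}}\exp\big(-t(\theta-U_i)_+^2\big).$$
Return the smallest $\theta\in[0,1]$ for which some schedule with horizon $2T$ and last level $4t_*$ satisfies (5) with $f=\hat k^\theta$, together with that schedule. If any pair qualifies, the minimum exists by compactness. By (6), $\hat k^\theta\ge k^\theta$, which proves (a).

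**A comparison schedule.** Suppose that $T$ is ample. From the optimal schedule, keep the initial stages with $t_j<t_*$ and $k(t_{j-1})\ge R$. Append a stage with level $t_*$ and duration $T$. Call the result $P_*$, with horizon $2T$. All its stages satisfy
$$t_j\big(k(t_{j-1})+R\big)\le2\lambda^{-1}(\tau_j).\tag{7}$$
This is clear for the kept stages. For the last stage, note that $Rt_*\le M$. Either $k(t_{j-1})<R$, or the next optimal stage reaches level at least $t_*$ and has size at most $M$.

By (7), the first terms of $\mathrm{load}_{P_*}(k+R)$ sum to at most $4T$. On the kept stages, the integral terms are $O(T)$, by Lemma 1 for $k$ and by (A3) for $R$. On the last stage, the integral term is at most $2M\Gamma_{2T}(T)\le2T$. Hence $\mathrm{load}_{P_*}(k+R)\lesssim T$.

**Accuracy of the race.** For this step only, merge the stages of $P_*$ with levels at most $M/n$ into one stage of duration $T$. Inequality (7) still holds. There are now at most $\ell$ stages, of total duration at most $3T$.

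We show inductively that, unless all selected arms are already settled, the race reduces every active width to at most $t_j^{-1/2}$. Suppose that the active widths are at most $\epsilon=t_{j-1}^{-1/2}$. Let $\mu^*$ be the best selected mean. Its arm is never deactivated, so $\theta_0\ge\mu^*-\epsilon$. Every active arm therefore has mean at least $\mu^*-3\epsilon$.

If $\mu_1-\mu^*\ge2\epsilon$, all selected arms are settled. Otherwise every active arm has $\Delta_i\le5\epsilon$. By (6) and (7), the number of active arms is then
$$\lesssim\frac{k(t_{j-1})+R}{\ell^2}\lesssim\frac{\lambda^{-1}(\tau_j)}{t_j\ell^2}.$$
For $j=1$, this bound follows directly from (6) and (7).

Take the fastest lane with $T2^{-d}\ge\tau_j$. For large $C_2$, its next batch gives every active arm at least $64\ell t_j$ pulls, which completes the induction step. The step takes time at most $2C_2\max(2\tau_j,T/\ell)$. These times sum to at most $14C_2T$.

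At the end, therefore, $U_i-\mu_i\le\max(\Delta_i/2,t_*^{-1/2})$ for every selected arm. For $t\le4t_*$, this gives $\exp(-t(\mu_1-U_i)_+^2)\le e^4e^{-t\Delta_i^2/4}$. By (6),
$$\hat k^{\mu_1}(t)\lesssim k(t/4)+R.$$
Multiply the levels of $P_*$ by four. The load of $k(\cdot/4)+R$ on the new schedule is $4\,\mathrm{load}_{P_*}(k+R)\lesssim T$. Ampleness also gives $k(t_*/16)\le2$ and $L(H+Rt_*)\le2M$. So $\theta=\mu_1$ qualifies for large $C_1$, which proves (b). ∎

### B.5 Proof of Theorem 1(b)

Let $T_r=2^r\lambda(nL)$ and $\ell_r=10+\lceil2\log_2(nr)\rceil$. The procedure $A_L$ has three phases.

1. For $r=1,2,\dots$, run the pilot with $(T_r,L,\ell_r)$. Skip the round if $M<\ell_r^4L$ or if nothing is returned. Otherwise run one trial on each arm, and *accept* the arms that output $t_J$. Abandon the round if this would take longer than $C_3T_r$, or if more than $C_3R$ arms are accepted.

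   Pull each accepted arm $O(t_*(L+\ell_r))$ times in one batch. This gives intervals of width less than $1/(2\sqrt{t_J})$, each failing with probability at most $e^{-L-2\ell_r}$. If one of them lies above $\theta'$, go to phase 2.
2. Run Filter$(\theta,P,L)$ once.
3. For $r=1,2,\dots$, divide a batch of $\lambda^{-1}(T_r)$ pulls equally among the listed arms, rounding down. Form intervals that each fail with probability at most $e^{-L-2\ell_r}$. Return an arm when its interval lies above all the others.

**Correctness.** All intervals in phases 1 and 3, other than those inside the pilot, are valid except with probability $O(e^{-L})$. When they are valid, $\mu_1\ge\theta'$ on entering phase 2. By Lemma 4, the probability of a wrong answer is $O(e^{-L})$.

**Time complexity.** Round $r$ of phase 1 takes time $O(T_r)$, because $Rt_*(L+\ell_r)\lesssim M$. Let $r^*$ be the first ample round. We have $\lambda^{-1}(T_r)\ge2^rnL$ and $D\le4H\lambda(n)$. Hence $r^*\lesssim\log(2nz_2)$, so $\ell_{r^*}\lesssim\Lambda$ and
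$$T_{r^*}\lesssim D+\lambda(HL)+\lambda(z_2\Lambda^5L).$$

With probability at least $0.99$, the conclusions of Lemma 6 hold in every round. Suppose that round $r^*$ is reached and its pilot succeeds. By Lemmas 2 and 3 and Markov's inequality, for large $C_3$ the following hold together with probability at least $0.95$: the round is not abandoned, arm 1 is accepted, and all intervals are valid. Since $\theta\le\mu_1$, phase 1 then ends.

By (5), Lemma 4 and Markov's inequality, with probability at least $0.95$ phase 2 takes time $O(\rho(L)T_{r^*})$ and returns $O(\ell_{r^*}^3)$ arms, including arm 1. For a large constant $c'$, round $r^*+c'$ of phase 3 then gives each listed arm $\gtrsim2^{c'}z_2\ell_{r^*}^2L$ pulls. This separates arm 1 whenever the intervals are valid.

Thus $A_L$ returns in time $O(\rho(L)T_{r^*})$ with probability at least $3/4$. Apply Lemma 5 with $H'=H+z_2\Lambda^5$. ∎

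## C Proof of the Lower Bound in the Fixed Confidence Setting

The main step is the following statement.

**Proposition 7.** *If an algorithm always stops by time $T$ and succeeds with probability at least $3/4$ on a uniformly random labeling of $\mu$, then $D\lesssim T$.*

We may fix the algorithm's random seed, and we may assume that every pull ends by time $T$. Simultaneous rewards are revealed one at a time, in a fixed order. We say that an arm *has* $N$ rewards when $N$ of its rewards have been revealed.

### C.1 Recognizing an arm

A *flagging rule* watches the run and may flag labels, using the history so far and the vector $\mu$. It is an *$N$-rule* if it flags a label only while that label has at most $N$ rewards.

**Lemma 8.** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $\mathcal J$ be a set of arms and let $a\in\mathcal J$. If an $N$-rule flags arm $a$ with probability at least $\epsilon$, then the expected number of flagged arms in $\mathcal J$ is at least*
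$$c_\epsilon\kappa,\qquad\text{where }\ \kappa=\sum_{j\in\mathcal J}e^{-N(\mu_j-\mu_a)^2}.$$

*Proof.* Let $\eta=\epsilon/8$, and choose $\beta$ with $\mathbb P(|\mathcal N(0,1)|>\beta)=\eta$. Let $P_j$ be the law of the first $N$ rewards of arm $j$. Let $Q$ be $P_a$ conditioned on $|\sum_{l\le N}(X_l-\mu_a)|\le\beta\sqrt N$. On this event, with $d=\mu_j-\mu_a$,
$$\frac{dP_j}{dP_a}\ge e^{-|d|\beta\sqrt N-Nd^2/2}\ge e^{-\beta^2/2-Nd^2}.$$
Hence $P_j\ge p_jQ$, where $p_a=1-\eta$ and $p_j=(1-\eta)e^{-\beta^2/2-Nd^2}$ for $j\ne a$.

We can therefore generate the rewards as follows. *Mark* each $j\in\mathcal J$ independently with probability $p_j$. Draw its first $N$ rewards from $Q$ if it is marked, and from the residual law otherwise. The number $V$ of marked arms has mean $\bar V\ge(1-\eta)e^{-\beta^2/2}\kappa$ and variance at most $\bar V$.

If $\bar V<4/\eta$, then $\kappa$ is bounded in terms of $\epsilon$, and arm $a$ alone proves the claim. Otherwise $\mathbb P(V<\bar V/2)\le\eta$, by Chebyshev's inequality.

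Tell an observer the set of marked arms and the labels of all unmarked arms. *Open* a marked label, by telling the observer its arm, when it is flagged or just before its $(N+1)$st reward, whichever comes first. Open all remaining marked labels at the end, one at a time.

The rewards seen at unopened marked labels come from the same law $Q$, whichever arms these labels hold. So at every step the unopened marked arms are uniformly assigned to the unopened marked labels. In particular, the marked arms are opened in uniformly random order.

Arm $a$ is unmarked with probability $\eta$. Given that it is marked and $V\ge\bar V/2$, it is among the last $\eta\bar V$ arms opened with probability at most $2\eta$. Each earlier opening reveals $a$ with conditional probability at most $1/(\eta\bar V)$. If $F$ is the expected number of flagged marked arms, it follows that
$$\epsilon\le4\eta+\frac F{\eta\bar V}.$$
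Thus $F\ge\epsilon\eta\bar V/2$. ∎

For a pull $p$, let $w_p$ be its work. Let $\pi_p$ be the posterior probability, when $p$ starts, that its label holds arm 1. Conditioning at the start of each pull gives
$$\mathbb EX\le T,\qquad\text{where }\ X=\sum_{p\text{ on arm }1}\frac{w_p}{\pi_p}.\tag{8}$$

Fix a universal constant $K>\max(2,1/c_{0.05})$.

**Lemma 9.** *(a) If $N\ge1$ is an integer with $k(N)\ge K$, then with probability at least $0.65$ both of the following hold. Arm 1 receives more than $N$ rewards. Every pull started on it while it has at most $N$ rewards satisfies $1/\pi_p\ge k(N)/K$.*

*(b) $\lambda(H)\lesssim T$.*

*Proof.* (a) We apply Lemma 8 with $a=1$ and $\mathcal J=[n]$, so that $\kappa=k(N)$.

First, flag the recommended label if it has at most $N$ rewards. There is at most one flag, so arm 1 is flagged with probability less than $0.05$. Arm 1 therefore receives more than $N$ rewards with probability at least $0.7$.

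Second, flag a label when its posterior probability of holding arm 1 first exceeds $K/k(N)$, provided that it has at most $N$ rewards. Conditioning at the flagging times shows that
$$1\ge\mathbb P(\text{arm 1 is flagged})\ge\frac K{k(N)}\,\mathbb E[\text{number of flags}].$$
By Lemma 8, arm 1 is again flagged with probability less than $0.05$.

(b) There are at most $M=\lambda^{-1}(T)$ pulls. Flag each label at its $N$th reward. When $k(N)\ge K$, part (a) and Lemma 8 show that $\gtrsim k(N)$ arms reach $N$ rewards in expectation. Therefore
$$\frac H{2e}\le\sum_{N=1}^{\lfloor z_2\rfloor}k(N)\lesssim M+Kz_2.$$
For some labeling, exchanging arms 1 and 2 changes the law of the output by at least $1/2$ in total variation. The KL divergence between the two runs is at most $M/(2z_2)$. Pinsker's inequality gives $M\ge z_2$, and so $H\lesssim M$. ∎

By relaxing the deadline by a constant factor, we assume from now on that $T\ge\lambda(H)$.

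### C.2 Dividing the program among the scales

**Lemma 10.** *Let $\mathcal S$ be a finite set of integers. Suppose that each $b\in\mathcal S$ has an integer $a_b\le b$ and a number $\tau_b>0$. Then $\mathcal S$ can be partitioned into consecutive blocks with the following properties, where the largest element of a block is called its top.*

*(a) If $s$ is in the block with top $b$, then $s\ge a_b$ and $\tau_s\le2\tau_b$.*

*(b) There is a set $\mathcal F$ of tops such that $\sum_{\text{tops}}\tau_b\le2\sum_{b\in\mathcal F}\tau_b$, and $b'<a_b$ for all $b'<b$ in $\mathcal F$.*

*Proof.* Start a block at the largest remaining element $b$, and extend it downward as long as (a) holds. Put $b$ in $\mathcal F$ unless the extension is stopped by an element $s\ge a_b$. In that case the next top has $\tau_s>2\tau_b$. The last top is in $\mathcal F$, so summing geometric series gives (b). ∎

**Lemma 11.** *There are $v_0,\dots,v_S\ge0$ such that $D\le14\sum_sv_s$ and*
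$$\sum_{s=a}^b\big(v_s-h_s\Gamma(\tau)\big)_+\le\tau\qquad\text{for all }a\le b\text{ and }\tau\ge\tau(a,b).\tag{9}$$

*Proof.* Define, in increasing order of $b$,
$$v_b=\min_{a\le b,\ \tau\ge\tau(a,b)}\Big\{h_b\Gamma(\tau)+\tau-\sum_{s=a}^{b-1}\big(v_s-h_s\Gamma(\tau)\big)_+\Big\}.$$
Since $\tau(a,b)\ge\tau(a,b-1)$, the sum is at most $\tau$ by induction. This gives (9). At a minimizer $(a_b,\tau_b)$, it also gives
$$h_b\Gamma(\tau_b)\le v_b,\qquad \tau_b\le\sum_{s=a_b}^bv_s.$$

Apply Lemma 10 to $\{0,\dots,S\}$. The intervals $[a_b,b]$ with $b\in\mathcal F$ are disjoint, so $\sum_{\text{tops}}\tau_b\le2\sum_sv_s$.

Use the blocks as the stages in (1). A block $[a,b]$ has $\tau(a,b)\le\tau_b$. By (A2) and (A4), its second term is at most
$$\sum_{s=a}^bh_s\Gamma(2\tau_b)+2e\tau_b\le\sum_{s=a}^bv_s+2e\tau_b.$$
Hence $D\le(3+4e)\sum_sv_s\le14\sum_sv_s$. ∎

Define the *critical duration* $\tau_s^*$ to be $0$ if $h_s\Gamma(\tau(s,s))\le v_s/2$. Otherwise choose $\tau_s^*>\tau(s,s)$ with $h_s\Gamma(\tau_s^*)=v_s/2$. Since $\tau(a,b)\ge\tau(s,s)$ for $a\le s\le b$, inequality (9) implies
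$$\sum_{s\in[a,b]:\ \tau_s^*\le\tau}v_s\le2\tau\qquad\text{for all }\tau\ge\tau(a,b).\tag{10}$$

### C.3 Proof of Proposition 7

We show that $\sum_sv_s\lesssim T$. Scales with $v_s=0$ may be ignored.

For $s\ge1$ let $N_s=4^{s-1}$. Let $\sigma_i(N)$ be the time of the $N$th reward of arm $i$, or $2T$ if there is none. Suppose that arm $i$ reaches $N_s$ rewards. A pull of this arm is *$s$-early* if its duration is at least $\tau_s^*$ and at least half of it has elapsed at time $\sigma_i(N_s)$. The arm is *$s$-covered* if it has at least $N_s$ such pulls, and *$s$-exposed* otherwise. An arm that never reaches $N_s$ rewards is neither.

We assign each scale to the first case that applies.

**Case 1: $s=0$ or $\bar k_s<K$.** By (9), (A2) and $n\le2H$, we have $v_0\le\lambda(n)+h_0\Gamma(\lambda(n))\lesssim\lambda(H)$. The scales with $\bar k_s<K$ form a final interval. Applying (9) with $\tau=\lambda(K4^S)$ bounds their sum by $O(\lambda(H))$.

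**Case 2: arm 1 is $s$-exposed with probability at most $0.3$.** Let $\mathcal S$ be the random set of such scales for which arm 1 is $s$-covered and the event of Lemma 9(a) holds with $N=N_s$. Each scale of this case belongs to $\mathcal S$ with probability at least $0.35$.

For each $s\in\mathcal S$, choose $N_s$ pulls of arm 1 that are $s$-early, and remove those chosen for smaller scales. Since $\sum_{s'<s}N_{s'}<N_s/3$, this leaves disjoint sets of size at least $2N_s/3$. Let $p_s$ minimize $w_p/\pi_p$ over the set for $s$. Then
$$\sum_{s\in\mathcal S}N_s\frac{w_{p_s}}{\pi_{p_s}}\le\frac32X.$$

Let $\tau_b$ be the duration of $p_b$. Let $a_b$ be the least $s\in\mathcal S$ for which $\sigma_1(N_s)$ is strictly later than the start of $p_b$. Then $a_b\le b$ and $1/\pi_{p_b}\ge\bar k_{a_b}/K$. Apply Lemma 10.

Every $s$ in the block with top $b$ satisfies $\tau_s^*\le2\tau_b$. By (10) and (A1), the sum of $v_s$ over this block is at most
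$$2\max\big(2\tau_b,\tau(a_b,b)\big)\le4\tau_b+2\cdot4^b\bar k_{a_b}w_{p_b}\le4\tau_b+8KN_b\frac{w_{p_b}}{\pi_{p_b}}.$$
For $b'<b$ in $\mathcal F$, the first half of $p_{b'}$ ends by time $\sigma_1(N_{b'})$, which is no later than the start of $p_b$. These first halves are therefore disjoint, and $\sum_{b\in\mathcal F}\tau_b\le2T$. Consequently,
$$\sum_{s\in\mathcal S}v_s\le16T+12KX.$$
Taking expectations and using (8) bounds the sum over Case 2 by $O(T)$.

An arm cannot be $s$-exposed when $\tau_s^*=0$. So in the remaining cases, $\tau_s^*>\tau(s,s)$ and $v_s=2h_s\Gamma(\tau_s^*)$.

**Case 3: $n_s\le K_1$, for a large universal constant $K_1$.** Here $v_s\le2K_14^s\Gamma(\lambda(4^s))$. By (A3), these scales sum to $O(\lambda(H))$.

For the scales that remain, flag a label at its $N_s$th reward if it is $s$-exposed. Apply Lemma 8 with $a=1$, taking $\mathcal J$ to be group $s$ together with arm 1. Then $\kappa\ge n_s/e$. For large $K_1$, there is a universal $c_1>0$ such that
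$$\mathbb E[\text{number of }s\text{-exposed arms in group }s]\ge c_1n_s.\tag{11}$$
For integers $u\ge1$, define waiting times and thresholds
$$W_i(s,u)=\sigma_i(2uN_s)-\sigma_i(N_s),\qquad y_{s,u}=\frac{v_s}{24}\,e^{3(u-1)}.$$
Call $(s,u)$ *slow* if $y_{s,u}<T$ and some arm $i$ in group $s$ has $\mathbb P(W_i(s,u)>y_{s,u})\ge c_1/2$.

**Case 4: no pair $(s,u)$ is slow.** Fix $u$ with $y_{s,u}<T$. By (11), in expectation at least $c_1n_s/2$ arms of group $s$ are exposed and satisfy $W_i(s,u)\le y_{s,u}$.

Such an arm reaches $2uN_s$ rewards, since otherwise its waiting time would be at least $T$. Consider its $2N_s$ pulls whose completion ranks lie in $(2(u-1)N_s,\,2uN_s]$. At least $N_s$ of them are not $s$-early. Each of these is either shorter than $\tau_s^*$ or less than half finished at time $\sigma_i(N_s)$. In the latter case it is shorter than $2y_{s,u}$.

Different values of $u$ involve different pulls, and $n_sN_s\ge h_s/4$. So the expected work on group $s$ is
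$$\gtrsim h_s\sum_{u:\ y_{s,u}<T}w\big(\max(\tau_s^*,2y_{s,u})\big)\ge\frac{h_s}3\,\Gamma\big(\max(\tau_s^*,v_s/12)\big).$$
The last step compares the sum with $\int w(y)\,dy/y$, using the monotonicity of $w$ and $T\ge\lambda(H)$. By (A2) and (A4),
$$h_s\Gamma\big(\max(\tau_s^*,v_s/12)\big)\ge\frac{v_s}2-\frac{e\,v_s}{12}\ge\frac{v_s}4.$$
The groups are disjoint and the total work is at most $T$. Hence these scales sum to $O(T)$.

**Case 5: some pair $(s,u)$ is slow.** Fix $u$, and let $r_u=\lceil K_2e^{2u}\rceil$ for a large universal constant $K_2$. Let $\mathcal J_u$ be the set of the best $\min(r_u,n)$ arms. We claim that
$$\sum_{s:\ (s,u)\text{ slow}}y_{s,u}\le3u\,r_uT.\tag{12}$$

At most $r_u$ nonempty groups are contained in $\mathcal J_u$, and each contributes less than $T$.

For any other slow $s$, the set $\mathcal J_u$ has $r_u$ arms, all with gap less than $N_s^{-1/2}$. Let $i$ be an arm witnessing slowness. Flag a label if, at time $y_{s,u}$ after its $N_s$th reward, it still has fewer than $2uN_s$ rewards. If the run ends first, flag it at the end. Since $y_{s,u}<T$, this rule flags exactly the arms $j$ with $W_j(s,u)>y_{s,u}$.

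Apply Lemma 8 with $a=i$, $\mathcal J=\mathcal J_u\cup\{i\}$ and $N=2uN_s$. Here $\kappa\ge r_ue^{-2u}\ge K_2$. For large $K_2$, at least two arms of $\mathcal J$ are flagged in expectation, and hence at least one arm of $\mathcal J_u$. Therefore
$$y_{s,u}\le\mathbb E\sum_{j\in\mathcal J_u}W_j(s,u).$$
Since $2u\le4^u$, we have $W_j(s,u)\le\sigma_j(N_{s+u})-\sigma_j(N_s)$. The sum of these differences over $s$ is at most $2uT$. This proves (12).

It follows that the scales of Case 5 satisfy
$$\sum_sv_s\le\sum_{u\ge1}24e^{-3(u-1)}\cdot3u\,r_uT\lesssim T.$$

**Putting together the pieces.** Each of the five cases contributes $O(T)$. Lemma 11 now gives $D\lesssim T$. ∎

### C.4 Proof of Theorem 2

Take a $\delta$-correct algorithm with finite average time $\bar T$ on $\mu$, and precede it with a random relabeling. Let $T=10\bar T$. By Markov's inequality, the event $E$ that it returns arm 1 by time $T$ has probability at least $0.8$. Truncating the run at $T$ and applying Proposition 7 gives $D\lesssim\bar T$.

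Let $Q_j$ be the number of rewards of arm $j$ revealed by time $T$. For any other instance $\mu'$, the change-of-measure inequality [12, Lemma 1], applied to the rewards in the order in which they are revealed, states that
$$\sum_j\mathbb E_\mu[Q_j]\,\frac{(\mu_j-\mu_j')^2}2\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big),$$
where $\mathrm{kl}$ is the binary relative entropy.

For $i\ge2$, obtain $\mu'$ by setting $\mu_i'=\mu_1$ and $\mu_1'=\mu_1-\eta$. Then $\mathbb P_{\mu'}(E)\le\delta$, so the right side is at least $0.8\log(1/\delta)-\log2\gtrsim\log(1/\delta)$. Letting $\eta\downarrow0$ gives $\mathbb E_\mu Q_i\gtrsim z_i\log(1/\delta)$. Since $\sum_iQ_i\le\lambda^{-1}(T)$, we obtain $\lambda(H\log(1/\delta))\lesssim\bar T$.

The final assertion of the theorem follows from Theorem 1(a). ∎

## D Proofs in the Fixed Deadline Setting

Theorem 3(a) is Proposition 7.

For (b), run the algorithm of Theorem 1(a) with $\delta=0.1$. Its expected time is $O(D)$ on every labeling. Stopped at ten times this bound, it succeeds with probability at least $0.8$.

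For (c), run one round of phase 1 from Appendix B.5, with $L=1$, $\ell=\ell_1$ and time parameter $T/C'$. Choose the constant $C'$ so that the round ends by time $T$. Return the accepted arm with the largest empirical mean in the final batch, or an arbitrary arm if there is none.

Under the hypothesis of (c), the parameter $T/C'$ is ample. As in Appendix B.5, with probability at least $0.9$ the round finishes, arm 1 is accepted, and all intervals are valid. Their widths are less than $\Delta_2$, so the returned arm is arm 1. ∎

## E Calculations for the Examples

**Example 1.** In this calculation, constants may depend on $q_0$. Direct integration over the nonempty groups gives
$$\sum_sh_s\Gamma(h_s^q)=qH^q\,\mathrm{Ent}_q.$$
By Theorems 1(a) and 2, it suffices to prove that $D\asymp H^q(1+\mathrm{Ent}_q)$.

For the upper bound, use one stage per scale. Its size satisfies
$$m(s,s)\lesssim4^s+\sum_rh_r\,4^{s-r}\exp(-4^{s-r-1}).$$
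By subadditivity of $x^q$,
$$\sum_s\tau(s,s)\lesssim H^q+\sum_rh_r^q\lesssim H^q(1+\mathrm{Ent}_q).$$
By (A2) and (A4), also $h_s\Gamma(\tau(s,s))\le h_s\Gamma(h_s^q)+eh_s^q$. Summing over $s$ proves the upper bound.

For the lower bound, consider a stage $[a,b]$ of size $m$ and a scale $s$ in it. Then $h_s\le e4^{s-b}m$, and
$$h_s\big(\Gamma(h_s^q)-\Gamma(m^q)\big)\le qh_s^q\log_+(m/h_s)\le2(h_sm)^{q/2}.$$
The right side sums to $O(m^q)$ over the stage. Hence $qH^q\mathrm{Ent}_q\lesssim D$. Together with $D\ge H^q$, this proves the lower bound.

**Example 2.** Here $ne^{-t/z}\le k(t)\le1+ne^{-t/z}$. The optimal schedule has at most $D$ stages, each of size at most $Dnz$. Its normalized levels $u_j=t_j/z$ therefore satisfy $u_j\le De^{u_{j-1}}$. Since $u_J\ge n-1$, this forces $D\gtrsim1+\log^*n$.

Conversely, take $t_j$ to be the largest power of four not exceeding $\min\big(4^S,\,16nz/k(t_{j-1})\big)$. Every stage then has size between $H$ and $16nz$, so its duration is $O(1)$ and its $\Gamma$ term vanishes. Until the last stage, $u_j\ge2\min(n,e^{u_{j-1}})$. There are thus $O(1+\log^*n)$ stages. ∎
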